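\documentclass{amsproc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\GF}[1]{\mathbb{F}_{#1}}
\newcommand{\PGq}{\operatorname{PG}(2,q)}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\cone}{\mathcal{K}(\mathsf{H})}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\defeq}{\triangleq}
\newcommand{\wps}{w_{\mathrm{p}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\onenorm}[1]{\lVert #1 \rVert_1}
\newcommand{\twonorm}[1]{\lVert #1 \rVert_2}

\begin{document}

\title[The Pseudo-Weight Spectrum Gap of Projective Plane Codes]
{The Pseudo-Weight Spectrum Gap of the $\PGq$ Codes\\
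Is at Most $3q/4$ for Even $q\geq 8$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the lightest minimal pseudo-codewords, other than multiples of
codewords, of the binary low-density parity-check code of $\PGq$, $q=2^s$. For
every such $q\geq8$ we construct one of pseudo-weight at most $7q/4+2$, whereas
the family of Smarandache and Wauer has pseudo-weight about $4q$. For those
with entries $0,1,2$ whose ones form a codeword of minimum weight, we raise
their lower bound $\frac43(q+2)$ to $\frac{25}{16}(q+2)$, and we show by example
that the constant cannot be raised above $\frac95$.
\end{abstract}

\maketitle

\section{Introduction}

Linear programming (LP) decoding of a binary code can fail by returning a vector
that is not a codeword. On the Gaussian channel at high signal-to-noise ratio,
the minimal pseudo-codewords of small pseudo-weight govern these failures. The
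\emph{pseudo-weight spectrum gap}~\cite{VSKTV} measures how far above the minimum
distance the first non-codeword among them appears. This paper asks how large
the gap can be for the type-I projective geometry codes of~\cite{KLF}.

Throughout, $q\defeq2^s$ with $s\geq1$, and $\mH$ is the line--point incidence
matrix of $\PGq$. The binary code with parity-check matrix $\mH$ has length
$n=q^2+q+1$, dimension $n-3^s-1$ and minimum distance $q+2$. We write $g(\mH)$ for
its spectrum gap. It equals $2.25$ for $q=2$ and $3.8$ for $q=4$, and random
search suggests that it is at least $6$ for $q=8$~\cite[Sec.~6]{SV}.

Smarandache and Wauer~\cite{SW} conjectured that the gap is attained by a vector
with entries $0,1,2$. They proved the lower bound $\frac43(q+2)$ on the
pseudo-weight of such a vector when it contains a two and its ones form a
non-zero codeword. Equality requires this codeword to have minimum weight.
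Vontobel and Smarandache~\cite[Ex.~9]{VS} conjectured that the constant $\frac43$
is approached by minimal pseudo-codewords with $q/2+s+1$ twos whose ones form a
codeword of minimum weight. However, the only upper bound on the gap that we
know to have been proved for all $q$ comes from the minimal pseudo-codeword of
pseudo-weight $(2q+1)^2/(q+2)$ in~\cite{SW}. It gives $g(\mH)\leq3q+O(1)$.

We prove the following.
\begin{itemize}
\item For $q\geq8$ we have $g(\mH)\leq3q/4$. If $s$ is divisible by $5$, $6$ or
$7$, then $g(\mH)\leq23q/32$ (Theorem~\ref{th:gap}).
\item A minimal pseudo-codeword that contains a hyperoval in its support and is
not a multiple of a codeword has at least $\frac74(q+2)$ non-zero entries
(Theorem~\ref{th:support}). If its entries are $0,1,2$ and the hyperoval is its
set of ones, then its pseudo-weight is at least $\frac{25}{16}(q+2)$. In
particular, the vectors conjectured in~\cite{VS} do not exist for any $q\geq16$
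(Corollary~\ref{cor:lower}).
\item For every $q$, the latter class contains a vector of pseudo-weight less than
$\frac95(q+2)$ (Theorem~\ref{th:012}).
\end{itemize}
The vectors behind the first statement have entries $0,1,2,3$. Here is the
smallest.

\begin{example}\label{ex:8}
Let $\GF8=\GF2(\alpha)$ with $\alpha^3=\alpha+1$, and consider the sixteen affine
points of the conics $y=x^2$ and $y=x^2+1$. Put a $3$ on the four points $(x,x^2)$
with $x\in\{0,\alpha,\alpha^2,\alpha^4\}$ and a $1$ on the other twelve. Put a $2$ on
the points at infinity with slopes $0,1,\alpha,\infty$, and a $0$ everywhere else.
We will see that this is a minimal pseudo-codeword. Its pseudo-weight is
$32^2/64=16$, so $g(\mH)\leq6$, which meets the experimental estimate above.
\end{example}

Section~\ref{sec:background} fixes the notation and collects the known results
that we use. Section~\ref{sec:results} gives first the constructions and then the
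lower bounds. Section~\ref{sec:conclusions} lists what remains open.

\section{Background and Definitions}\label{sec:background}

We regard vectors as real functions on the points of $\PGq$, and we write
$\one_X$ for the indicator of a point set $X$. The \emph{fundamental cone}
$\cone$ of~\cite{FWK,KV} consists of the vectors $\omega\geq0$ such that
\begin{equation}\label{eq:cone}
 \omega(P)\leq\sum_{P'\in\ell\setminus\{P\}}\omega(P')
 \qquad\text{for every line $\ell$ and every $P\in\ell$.}
\end{equation}
Its elements are the \emph{pseudo-codewords}. No line meets the support of a
pseudo-codeword in exactly one point. If a line meets it in exactly two points,
the two entries are equal.

A pseudo-codeword is \emph{minimal} if it spans an edge of $\cone$. We call it
\emph{non-codeword} if it is not a multiple of a codeword. When $\omega$ is a sum of
two pseudo-codewords, every inequality that is tight at $\omega$ is tight at both
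summands. This gives the usual test for minimality.

\begin{lemma}\label{lem:test}
Let $0\neq\omega\in\cone$. Suppose that the multiples of $\omega$ are the only real
vectors $\xi$ that vanish outside $\supp(\omega)$ and give equality
in~\eqref{eq:cone} wherever $\omega$ does. Then $\omega$ is minimal.
\end{lemma}

The \emph{pseudo-weight} of $\omega\neq0$ on the additive white Gaussian noise
channel and the \emph{spectrum gap} are
\[
 \wps(\omega)\defeq\frac{\onenorm{\omega}^2}{\twonorm{\omega}^2},
 \qquad
 g(\mH)\defeq\min_\omega\wps(\omega)-(q+2),
\]
where the minimum is over the non-codeword minimal pseudo-codewords. We let $t_i$
denote the number of entries equal to $i$.

The codewords are the indicators of the \emph{even sets}, the sets that meet
every line in an even number of points. An even set has even size, and a
non-empty one has at least $q+2$ points. Those with exactly $q+2$ points are the
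\emph{hyperovals}. A line meets a hyperoval in two points (a \emph{secant}) or in
none (an \emph{external line}). There are $q(q-1)/2$ external lines, and $q/2$ of
them pass through each point outside the hyperoval.

Let $r$ be a power of $2$ and let $\tr\colon\GF r\to\GF2$ be the trace. For
$a\in\GF r^*$ put
\[
 K(a)\defeq\sum_{x\in\GF r^*}(-1)^{\tr(ax+1/x)},\qquad
 N(a)\defeq\bigl|\{x\in\GF r^*:\tr(ax)=\tr(1/x)=1\}\bigr|.
\]
Summing $\frac14(1-(-1)^{\tr(ax)})(1-(-1)^{\tr(1/x)})$ over $x\neq0$ gives
\begin{equation}\label{eq:N}
 N(a)=\frac{r+1+K(a)}4.
\end{equation}

\begin{lemma}[\cite{LW}]\label{lem:LW}
For $r\geq8$, the values of the Kloosterman sum $K$ on $\GF r^*$ are exactly the
integers in $[-2\sqrt r,2\sqrt r]$ that are congruent to $3$ modulo $4$.
\end{lemma}

We write $\kappa(r)$ for the least of these values. Thus $\kappa(r)\leq-5$ and
$\kappa(r)<4-2\sqrt r$.

Finally, a \emph{form} is a homogeneous polynomial. A form $f$ over $\GF q$ of
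degree $(k-1)(q-1)$ in $k\geq2$ variables defines a function on
$\operatorname{PG}(k-1,q)$, and
\begin{equation}\label{eq:sum}
 \sum_{z\in\operatorname{PG}(k-1,q)}f(z)=0.
\end{equation}
Indeed, each monomial of $f$ has an exponent smaller than $q-1$, so $f$ sums to
zero over $\GF q^k$, and that sum is $q-1$ times the one in~\eqref{eq:sum}.

\section{Bounds on the Pseudo-Weight of Minimal Pseudo-Codewords}
\label{sec:results}

\subsection{A Construction from Additive Subgroups}

We combine two known ideas. One is to add codewords and then turn zeros into
twos, as Vontobel and Smarandache~\cite{VS} did for small $q$. The other is to
build even sets from additive subgroups by means of a trace map, as in the work
of Korchm\'aros and Mazzocca~\cite{KM}.

View $\PGq$ as $\GF q^2$ together with a line at infinity, and let $[v]$ be the
point at infinity in the direction of a vector $v\neq0$. Let $Z$ be an additive
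subgroup of $\GF q^2$ of order $2q$. It meets every one-dimensional
$\GF q$-subspace non-trivially. Call $v\in Z\setminus\{0\}$ \emph{simple} if
$Z\cap\GF qv=\{0,v\}$, and let $\Sigma$ be the set of simple vectors. Distinct
simple vectors have distinct directions.

If $v$ is simple, the map $Z\to\GF q^2/\GF qv$ is onto. Hence \emph{every} affine
line through $[v]$ meets $Z$ in a pair $\{p,p+v\}$. An affine line whose direction
contains no simple vector meets $Z$ in no point or in at least four.

\begin{theorem}\label{th:construction}
Let $W\subset U\subset Z$ be additive subgroups of $\GF q^2$ of orders $q/2$, $q$
and $2q$. Suppose that $v_0\in\Sigma\cap W$ and that
$\Gamma\defeq(\Sigma\cap U)\setminus\{v_0\}$ generates $U$. Define
\[
 \omega(P)\defeq
 \begin{cases}
  3&\text{if }P\in W,\\
  1&\text{if }P\in Z\setminus W,\\
  2&\text{if $P=[v]$ with }v\in(\Sigma\setminus W)\cup\{v_0\},\\
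  0&\text{otherwise.}
 \end{cases}
\]
Then $\omega$ is a non-codeword minimal pseudo-codeword, and
\[
 \wps(\omega)=\frac{3q}2+|\Sigma\setminus W|+1.
\]
\end{theorem}

\begin{proof}
The non-zero entries on an affine line through $[v]$, with $v$ simple, are
\[
\begin{array}{ll}
 (3,1,2)\text{ or }(1,1,2)&\text{if }v\in\Sigma\setminus W,\\
 (3,3,2)\text{ or }(1,1,2)&\text{if }v=v_0,\\
 (3,3)\text{ or }(1,1)&\text{if }v\in\Gamma\cap W.
\end{array}
\]
Any other affine line has no non-zero entry, or at least four, each equal to $1$
or $3$. The line at infinity carries only zeros and twos. It has at least two
twos, because $\Gamma\not\subset W$. So~\eqref{eq:cone} holds on every line.

With $t_2=|\Sigma\setminus W|+1$ we have $\onenorm\omega=3q+2t_2$ and
$\twonorm\omega^2=6q+4t_2$, which gives the pseudo-weight. As $\omega$ has different
non-zero entries, it is not a multiple of a codeword.

For minimality, take $\xi$ as in Lemma~\ref{lem:test}. Let $W_1\defeq U\setminus W$,
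and let $W_2,W_3$ be the remaining cosets of $W$ in $Z$. For $v\in\Gamma\cap W$ we
have $\xi(p)=\xi(p+v)$ for all $p\in Z$. For $v\in\Gamma\cap W_1$ we have
\begin{align*}
 \xi(p)&=\xi([v])+\xi(p+v) &&(p\in W),\\
 \xi(p)&=\xi([v])-\xi(p+v) &&(p\in W_2).
\end{align*}
Averaging the first equation over $p$ shows that $\xi([v])$ is the mean of $\xi$ on
$W$ minus its mean on $W_1$. Call this number $\nu$; it does not depend on $v$.

Now consider the function on $Z$ that equals $\xi$ on $W\cup W_2$, equals $\nu+\xi$
on $W_1$, and equals $\nu-\xi$ on $W_3$. By the equations above it is invariant under
translation by every element of $\Gamma$, and therefore by $U$. It follows that
$\xi$ is constant on each of the four cosets of $W$.

The lines through $[v_0]$ with entries $(1,1,2)$ show that $\xi$ has the same value
$\lambda\defeq\xi([v_0])/2$ on $W_1$, $W_2$ and $W_3$. For each
$v\in\Sigma\setminus W$, both patterns $(1,1,2)$ and $(3,1,2)$ occur on lines through
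$[v]$. The first gives $\xi([v])=2\lambda$, and the second gives $\xi=3\lambda$ on $W$.
Hence $\xi=\lambda\omega$.
\end{proof}

Modulo $2$ this vector is the indicator of the even set $Z$, so it is scaled
according to the convention of~\cite{SW}.

\subsection{Upper Bounds on the Spectrum Gap}

We now choose the subgroups so that few simple vectors lie outside $W$. Let
$\GF r$ be a subfield of $\GF q$, let $T\colon\GF q\to\GF r$ be the relative trace,
and let $a\in\GF r^*$. Put
\begin{equation}\label{eq:groups}
\begin{aligned}
 Z&\defeq\{(x,y)\in\GF r\times\GF q: T(y)+x^2\in\GF2\},\\
 U&\defeq\{(x,y)\in\GF r\times\GF q: T(y)=x^2\},\\
 W&\defeq\{(x,y)\in U:\tr(ax)=0\}.
\end{aligned}
\end{equation}
These groups have orders $2q$, $q$ and $q/2$. For $r=q$, the group $Z$ consists of
the affine points of the conics $y=x^2$ and $y=x^2+1$.

\begin{lemma}\label{lem:simple}
For the groups in~\eqref{eq:groups} the following hold.
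\begin{enumerate}
\item[(a)] $\Sigma\cap U=\{(x,y)\in U:x\neq0,\ \tr(1/x)=1\}$.
\item[(b)] If $r<q$, then $|\Sigma\setminus U|=q/r$. If $r=q$, then
$\Sigma\setminus U=\{(1,0),(0,1)\}$.
\item[(c)] If $r\geq16$, then $\Sigma\cap U$ generates $U$ even after any one of
its elements is removed.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M\in\GF q$ and $\mu\defeq T(M)$. The vector $(x,Mx)$ lies in $Z$ exactly when
$x\in\GF r$ and $x^2+\mu x\in\GF2$. If $\mu=0$, the solutions are $x=0,1$. This gives
$q/r$ simple vectors $(1,M)$, all outside $U$.

If $\mu\neq0$, then $x=0$ and $x=\mu$ are solutions. They are the only ones exactly
when $x^2+\mu x=1$ has no root in $\GF r$, that is, when $\tr(1/\mu)=1$. The simple
vector is then $(\mu,M\mu)\in U$, and every element of $U$ with first coordinate
$\mu$ has this shape.

The vertical subspace meets $Z$ in $2q/r$ elements. So it contains a simple
vector only if $r=q$, in which case the vector is $(0,1)\notin U$. This proves (a)
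and (b).

For (c) we show that each subgroup $U'$ of index $2$ in $U$ misses at least two
elements of $\Sigma\cap U$. Let $U_0$ be the kernel of the projection
$U\to\GF r$, $(x,y)\mapsto x$. By (a), $\Sigma\cap U$ has $q/2$ elements and is a
union of cosets of $U_0$. If $U_0\not\subset U'$, then $U'$ misses half of each
coset. Otherwise $U'$ is given by an equation $\tr(bx)=0$ with $b\in\GF r^*$. It
then misses at least $N(b)$ elements, and $N(b)\geq(\sqrt r-1)^2/4>2$
by~\eqref{eq:N} and Lemma~\ref{lem:LW}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:gap}
Let $q=2^s\geq8$. There is a non-codeword minimal pseudo-codeword with entries
$0,1,2,3$ and pseudo-weight
\[
 \frac{7q+13+\kappa(q)}4<\frac{7q}4-\frac{\sqrt q}2+\frac{17}4.
\]
Consequently
\[
 g(\mH)\leq\frac{3q+5+\kappa(q)}4\leq\frac{3q}4.
\]
If $s$ is divisible by $5$, $6$ or $7$, then also $g(\mH)\leq23q/32$.
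\end{theorem}

\begin{proof}
First let $r\geq16$, and choose $a$ with $K(a)=\kappa(r)$. By~\eqref{eq:N} we have
$N(a)<r/2$, so Lemma~\ref{lem:simple}(a) provides a vector $v_0\in\Sigma\cap W$. By
part (c), Theorem~\ref{th:construction} applies.

It also applies when $r=q=8$ and $a=1$. In the notation of Example~\ref{ex:8}, the
elements of trace $0$ are $0,\alpha,\alpha^2,\alpha^4$, and the elements with
$\tr(1/x)=1$ are $1,\alpha,\alpha^2,\alpha^4$. Thus $N(1)=1$ and $K(1)=-5=\kappa(8)$. We
take $v_0=(\alpha,\alpha^2)$, and note that $1,\alpha^2,\alpha^4$ generate $\GF8$
additively.

In all these cases, parts (a) and (b) of Lemma~\ref{lem:simple} give
\[
 \wps(\omega)=\frac{3q}2+\bigl(N(a)+1\bigr)\frac qr+
 \begin{cases}1&\text{if }r<q,\\2&\text{if }r=q.\end{cases}
\]
For $r=q$ this equals $(7q+13+\kappa(q))/4$, and the first two claims follow.

For $r=32,64,128$ we have $\kappa(r)=-9,-13,-21$, and so $N(a)+1=7,14,28$. Each of
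these equals $7r/32$. Therefore $\wps(\omega)\leq55q/32+2$ whenever $\GF q$ contains
one of these three fields.
\end{proof}

The same two conics also carry a minimal pseudo-codeword with entries $0,1,2$. It
limits any improvement of the bound $\frac43(q+2)$ of~\cite{SW}.

\begin{theorem}\label{th:012}
For every $q=2^s$ there is a minimal pseudo-codeword with entries in $\{0,1,2\}$
that has $q+1$ twos and whose ones form a hyperoval. Its pseudo-weight is
\[
 \frac{(3q+4)^2}{5q+6}<\frac95(q+2).
\]
\end{theorem}

\begin{proof}
Take $Z$ and $U$ as in~\eqref{eq:groups} with $r=q$, and write $e_1=(1,0)$,
$e_2=(0,1)$. Choose $v_0\in\Sigma\cap U$ so that $\Sigma\setminus\{v_0\}$ generates
$Z$. For $q\geq8$ the vector in the previous proof will do. For $q=2,4$ any choice
works, since $e_1+e_2=(1,1)$ generates $U$ if $q=2$, and generates $U$ together with
either element of $\Sigma\cap U$ if $q=4$.

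Let $\omega$ equal $2$ on $U\cup\{[v_0]\}$, equal $1$ on
$(Z\setminus U)\cup\{[e_1],[e_2]\}$, and vanish elsewhere. The ones are the conic
$y=x^2+1$ together with its nucleus, so they form a hyperoval. The non-zero
entries on the affine lines are
\[
\begin{array}{ll}
 (2,1,1)&\text{through $[e_1]$ or $[e_2]$},\\
 (2,2,2)\text{ or }(1,1,2)&\text{through }[v_0],\\
 (2,2)\text{ or }(1,1)&\text{in the other simple directions.}
\end{array}
\]
Every remaining affine line has no non-zero entry or at least four. The line at
infinity has non-zero entries $(1,1,2)$. Hence $\omega\in\cone$, with
$\onenorm\omega=3q+4$ and $\twonorm\omega^2=5q+6$.

Take $\xi$ as in Lemma~\ref{lem:test}. For $p\in U$ we have
$\xi(p)=\xi([e_i])+\xi(p+e_i)$. By averaging, $\xi([e_1])$ and $\xi([e_2])$ have a
common value $\nu$. The function equal to $\xi$ on $U$ and to $\nu+\xi$ on
$Z\setminus U$ is invariant under translation by $\Sigma\setminus\{v_0\}$, so it is
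constant. Thus $\xi$ has a constant value $\lambda$ on $Z\setminus U$ and the value
$\lambda+\nu$ on $U$. The tight affine lines through $[v_0]$ give
$\xi([v_0])=2\lambda$, and the line at infinity gives $\xi([v_0])=2\nu$. Hence
$\nu=\lambda$ and $\xi=\lambda\omega$.
\end{proof}

\begin{example}
Table~\ref{tab} compares the two constructions with the minimal pseudo-codeword
of~\cite{SW}.
\begin{table}[ht]
\caption{Pseudo-weights of non-codeword minimal pseudo-codewords, to two
decimals, and the resulting bound on the gap.}\label{tab}
\begin{center}
\begin{tabular}{|r||r|r|r||r|}\hline
$q$&\cite{SW}&Th.~\ref{th:012}&Th.~\ref{th:gap}&$g(\mH)\leq$\\\hline\hline
8&28.90&17.04&16&6\\
16&60.50&31.44&30&12\\
32&124.26&60.24&57&23\\
64&252.14&117.84&112&46\\
128&508.07&233.04&222&92\\\hline
\end{tabular}
\end{center}
\end{table}
\end{example}

\subsection{Lower Bounds in the Presence of a Hyperoval}

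Suppose that the support of a pseudo-codeword consists of a hyperoval $A$ and a
small set $B$. We will show that $B$ meets every external line evenly, and then that
$B$ can be completed to a codeword by points of $A$. This will split the
pseudo-codeword into codewords.

Fix coordinate vectors for all points and lines, so that $P\in\ell$ exactly when
$\ell\cdot P=0$. Our first lemma is a weighted form of an inequality of Sz\H{o}nyi
and Weiner on odd secants, see~\cite{SzW14} and~\cite[Lemma~2.5]{SzW18}. We follow
their method of counting the zeros of a determinant.

\begin{lemma}\label{lem:pencil}
Let $D\geq3$ be an integer, let $\cT$ be a set of lines, and let $c_\ell\in\GF q^*$
for $\ell\in\cT$. Suppose that $\sum_{\ell\in\cT}c_\ell f(\ell)=0$ for every ternary
form $f$ of degree $D-3$. If a point lies on exactly $\sigma$ lines of $\cT$, then
\[
 \sigma(D-\sigma)\leq|\cT|.
\]
\end{lemma}

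\begin{proof}
Assume $\sigma\geq1$. In the dual plane, $\cT$ is a point set with exactly $\sigma$
points on some line $L$. The hypothesis is linear in $f$, so it persists over
extension fields. Pass to an extension $\GF Q$, with $Q>D$, over which some line
avoids $\cT$. Choose affine coordinates in which that line is at infinity and $L$
is $y=0$. After rescaling we have non-zero coefficients $c_{x,y}$ with
\begin{equation}\label{eq:moments}
 \sum_{(x,y)\in\cT}c_{x,y}\,x^jy^i=0\qquad(i+j\leq D-3).
\end{equation}

Let $p_j$ be the polynomial of degree less than $Q$ such that
$p_j(y)=\sum_{x:(x,y)\in\cT}c_{x,y}x^j$ for all $y\in\GF Q$. We claim that
$\deg p_j\leq Q+1-D+j$. Otherwise $i\defeq Q-1-\deg p_j$ satisfies
$0\leq i\leq D-3-j$. The polynomial $Y^ip_j(Y)$ then has degree exactly $Q-1$, so its
sum over $\GF Q$ is non-zero, contrary to~\eqref{eq:moments}.

It follows that
\[
 \Delta(Y)\defeq\det\bigl(p_{i+j}(Y)\bigr)_{0\leq i,j<\sigma}
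\]
has degree at most $\sigma(Q+1-D)+\sigma(\sigma-1)=\sigma(Q-D+\sigma)$. Let $\sigma_y$ be
the number of points of $\cT$ with second coordinate $y$. At $Y=y$ the matrix equals
$V\operatorname{diag}(c_{x,y})V^{\mathsf T}$, where $V=(x^i)$ is a
$\sigma\times\sigma_y$ Vandermonde matrix. It is invertible at $y=0$, so
$\Delta\neq0$. In general its rank is at most $\sigma_y$, so $\Delta$ vanishes at $y$ to
order at least $\sigma-\sigma_y$. Summing over $y$ gives
$Q\sigma-|\cT|\leq\sigma(Q-D+\sigma)$, which is the assertion.
\end{proof}

The weights let us discard all the lines that meet a given even set.

\begin{theorem}\label{th:parity}
Let $A$ be a non-empty even set and let $B$ be a point set disjoint from $A$.
Suppose that no line avoiding $A$ meets $B$ in exactly one point, and that
\[
 3|A|+4|B|<6(q+2).
\]
Then every line avoiding $A$ meets $B$ in an even number of points.
\end{theorem}

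\begin{proof}
Put $D\defeq q+2-|A|/2$, so that the hypothesis reads $|B|<3D/2$. Let $\cT$ be the
set of lines that avoid $A$ and meet $B$ in an odd number of points, and suppose
that $\cT\neq\emptyset$. Every line of $\cT$ contains at least three points of $B$. In
particular $D\geq3$.

Consider $F(\ell)\defeq\prod_{P\in A}(\ell\cdot P)$, and let $\sqrt{F(\ell)}$ be the
unique square root of this value in $\GF q$. Fix $b\in B$ and restrict $F$ to the
two-dimensional space of vectors $\ell$ with $\ell\cdot b=0$. Points of $A$ on the
same line through $b$ give proportional linear factors, and each such line contains
an even number of them. So on this space $\sqrt F$ is a binary form of degree
$|A|/2$.

Let $f$ be a form of degree $D-3=q-1-|A|/2$. By~\eqref{eq:sum} with $k=2$, the sum of
$\sqrt{F(\ell)}f(\ell)$ over the lines through $b$ is zero. Add these relations over
all $b\in B$. A line $\ell$ is counted $|\ell\cap B|$ times, and $F(\ell)=0$ exactly
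when $\ell$ meets $A$. Therefore
\[
 \sum_{\ell\in\cT}\sqrt{F(\ell)}\,f(\ell)=0,
\]
and Lemma~\ref{lem:pencil} applies to $\cT$.

Let $\sigma_b$ be the number of lines of $\cT$ through $b\in B$. At least
$q+1-|A|/2=D-1$ lines through $b$ avoid $A$. Each contains another point of $B$, and
those in $\cT$ contain at least two others. Thus $\sigma_b\leq|B|-D<D/2$.
Lemma~\ref{lem:pencil} now gives $\sigma_b\leq2|\cT|/D$, and so
\[
 3|\cT|\leq\sum_{b\in B}\sigma_b\leq\frac{2|B|}{D}\,|\cT|<3|\cT|,
\]
a contradiction.
\end{proof}

The next step uses that $A$ has minimum size.

\begin{lemma}\label{lem:extend}
Let $A$ be any hyperoval, and let $B$ be a point set disjoint from $A$ that meets
every external line in an even number of points. Then $B\cup A_1$ is an even set for
some $A_1\subset A$.
\end{lemma}

\begin{proof}
We first show that a form $f$ of degree $q-2$ that vanishes at all external lines is
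zero. Let $\ell_0$ be a secant. The form
$h(\ell)\defeq\prod_{P\in A\setminus\ell_0}(\ell\cdot P)$ has degree $q$, and $\ell_0$
is the only secant at which it does not vanish. Applying~\eqref{eq:sum} with $k=3$ to
$fh$ gives $f(\ell_0)=0$. So $f$ vanishes on all of $\GF q^3$. Since its degree is less
than $q$, we get $f=0$.

The forms of degree $q-2$ make up a space of dimension $q(q-1)/2$, which is the
number of external lines. Hence they take arbitrarily prescribed values at those
lines. Fix $P_0\in A$. Multiplying by $\ell\cdot P_0$ shows that the forms of degree
$q-1$ do the same. The space $\mathcal G$ of forms of degree $q-1$ that vanish at all
external lines therefore has dimension
\[
 \frac{q(q+1)}2-\frac{q(q-1)}2=q.
\]

For $\lambda\in\GF q^A$ with $\sum_P\lambda_P=0$, put
$G_\lambda(\ell)\defeq\sum_{P\in A}\lambda_P(\ell\cdot P)^{q-1}$. This form is $0$ at the
external lines and $\lambda_P+\lambda_{P'}$ at the secant $PP'$. The vectors $\lambda$
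make up a space of dimension $q+1$, and $G_\lambda=0$ only if $\lambda$ is constant. So
every element of $\mathcal G$ is some $G_\lambda$.

Let $B'$ be whichever of $B$ and $B\cup\{P_0\}$ has even size. The form
$\sum_{P\in B'}(\ell\cdot P)^{q-1}$ takes the value $|\ell\cap B'|\bmod2$ at each line
$\ell$, so it lies in $\mathcal G$. Hence there is a $\lambda$ such that
\[
 \lambda_P+\lambda_{P'}=|PP'\cap B'|\bmod2\qquad\text{for all distinct }P,P'\in A.
\]
In particular $\lambda_P+\lambda_{P_0}\in\GF2$ for all $P$. The set
$A'\defeq\{P\in A:\lambda_P\neq\lambda_{P_0}\}$ thus meets every line with the same
parity as $B'$ does. It is disjoint from $B'$, so $B'\cup A'$ is the required even
set.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:extend}, the binary vectors that satisfy the checks of the external
lines are the sums of a codeword and a vector supported on $A$. These checks
therefore have rank $(3^s+1)-(q+1)=3^s-2^s$ for every hyperoval. For regular
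hyperovals this rank was determined by Carpenter~\cite{Car}.
\end{remark}

\begin{theorem}\label{th:support}
Let $\omega$ be a pseudo-codeword whose support contains a hyperoval and has fewer
than $\frac74(q+2)$ points. Then $\omega$ is a non-negative linear combination of at
most three codewords. In particular, a non-codeword minimal pseudo-codeword whose
support contains a hyperoval satisfies
\[
 |\supp(\omega)|\geq\frac74(q+2).
\]
\end{theorem}

\begin{proof}
Let $A$ be the hyperoval and $B\defeq\supp(\omega)\setminus A$, so that
$|B|<\frac34(q+2)$. Call two points of the support \emph{adjacent} if their line
contains no third point of the support. Adjacent points carry equal entries. If $B$
is empty, it follows that $\omega$ is a multiple of $\one_A$.

Let $B\neq\emptyset$. By Theorem~\ref{th:parity}, $B$ meets every external line evenly.
Lemma~\ref{lem:extend} then gives a partition $A=A_1\cup A_2$ such that $B\cup A_1$ is
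an even set, and hence so is $B\cup A_2$. Both parts are non-empty, because $B$ is too
small to be an even set. A secant of $A$ contains an odd number of points of $B$ if it
joins $A_1$ to $A_2$, and an even number otherwise.

We claim that the adjacency graph is connected on each of $A_1$, $A_2$ and $B$. Let
$P\in A_1$. The secants from $P$ to $A_2$ contain at least $|A_2|$ points of $B$. A
secant from $P$ to a non-adjacent point of $A_1$ contains at least two. So $P$ has at
most $(|B|-|A_2|)/2<|A_1|/2$ non-neighbors among the other points of $A_1$. Every
component of $A_1$ thus contains more than half of $A_1$, and there is only one. The
same holds for $A_2$.

Now let $b\in B$. Each of the $q/2$ external lines through $b$ contains an odd number
of other points of $B$. If $d$ of these lines contain exactly one, then
$|B|-1\geq d+3(q/2-d)$. Therefore
\[
 2(d+1)\geq\tfrac32(q+2)-|B|>|B|.
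\]
Again every component contains more than half of the points, and the claim follows.

So $\omega$ has constant values $u_1,u_2,u$ on $A_1,A_2,B$. We may assume that
$|A_2|\geq(q+2)/2$. As $|B|<3|A_2|$, one of the secants from a fixed point of $A_1$ to
$A_2$ contains exactly one point of $B$. On this line, \eqref{eq:cone} says that the
three coefficients in
\[
 \omega=\frac{u_1+u_2-u}2\,\one_A+\frac{u+u_1-u_2}2\,\one_{B\cup A_1}
 +\frac{u+u_2-u_1}2\,\one_{B\cup A_2}
\]
are non-negative. Finally, a vector that spans an edge of $\cone$ can have such a
decomposition only if it is a multiple of one of the three codewords.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $\omega$ be a minimal pseudo-codeword with entries in $\{0,1,2\}$ and $t_2>0$, whose
ones form a codeword of weight $q+2$. Then
\[
 t_2\geq\frac34(q+2)\qquad\text{and}\qquad\wps(\omega)\geq\frac{25}{16}(q+2).
\]
In particular, for $q\geq16$ no such vector has $t_2=q/2+s+1$.
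\end{corollary}

\begin{proof}
The bound on $t_2$ is Theorem~\ref{th:support}. The pseudo-weight
$(q+2+2t_2)^2/(q+2+4t_2)$ increases with $t_2$, and it equals $\frac{25}{16}(q+2)$ at
$t_2=\frac34(q+2)$. Lastly, $q/2+s+1\geq\frac34(q+2)$ means $4s\geq2^s+2$, which fails
for $s\geq4$.
\end{proof}

For $q=2$ the vector of Theorem~\ref{th:012} attains both bounds of the corollary. For
$q=4$ it has the least possible number of twos, namely $5$. For $q=8$ the corollary
gives $t_2\geq8$, and so $\wps(\omega)\geq338/21>16$. Thus Example~\ref{ex:8} is lighter
than every vector in this class.

\begin{remark}\label{rem:fail}
Lemma~\ref{lem:extend} does not extend to all even sets. Take three concurrent lines.
Let $A$ be the symmetric difference of two of them, and let $B$ consist of two points
of the third, other than the common point. Every line avoiding $A$ meets $B$ evenly. If
$B\cup A_1$ were an even set, counting on the lines through a point of $B$ would give
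$|A_1|=q$. We would then have a hyperoval contained in three lines, which is impossible
for $q\geq8$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For even $q\geq8$ the spectrum gap of the $\PGq$ code is at most $3q/4$. Hence a lower
bound $c(q+2)$ on the pseudo-weight of all non-codeword minimal pseudo-codewords
requires $c\leq\frac74$ for each such $q$, and $c\leq\frac{55}{32}$ for infinitely many.
For those with entries $0,1,2$ whose ones form a hyperoval, the best constant lies
between $\frac{25}{16}$ and $\frac95$. We have not determined it for large $q$. Nor have
we extended the lower bound to larger sets of ones, and Remark~\ref{rem:fail} shows
where our argument stops.

The conjecture of~\cite{SW} that the gap is attained with entries $0,1,2$ also remains
open, but our construction constrains it. A vector with these entries has pseudo-weight
at least $\frac89$ of the size of its support~\cite[Th.~3.7]{SW}. By
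Theorem~\ref{th:gap}, the conjecture can therefore hold for a given $q\geq8$ only if
some non-codeword minimal pseudo-codeword has at most $\frac{63}{32}q+\frac94$ non-zero
entries. We know of no infinite family of such vectors.

\end{document}
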